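# Worst-Case Exit Probability of Stochastic Control Barrier Functions under State Estimation: An Exact Recursion and a Sharp Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Egerstedt bound the probability that a partially observed stochastic system leaves its safe set within $T$ steps. They assume a known initial state, a barrier constraint on the estimated barrier value, and conditionally sub-Gaussian innovations and estimation errors. They leave the tightest such bound open. We show that, over all systems with Borel dynamics satisfying these assumptions, the worst-case exit probability equals the value of a backward recursion in one real variable. We also show that it lies between $G$ and $C\,GL/\log L$. Here $G$ is the exit probability of one explicit planar linear Gaussian system, $L=4+\log(T/G)$, and $C$ is an absolute constant. As a function of $L$, this factor has the optimal order. Finally, we give a closed-form bound that improves the original one term by term.

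## I. Introduction

### A. Background and Motivation

A safety filter based on a control barrier function (CBF) $h$ tries to keep $h(x_k)$ nonnegative [2]. With noisy measurements, the filter can act only on the conditional mean of $h(x_k)$. Safety can then be lost because this estimate drifts down, because the estimate is wrong, or through a combination of the two.

Lin and Egerstedt [1] introduced the state estimation-aware stochastic CBF (SEA-SCBF) for this setting. Suppose that its constraint holds with rate $\alpha\in(0,1]$. Suppose also that the innovations and errors of the estimate are conditionally sub-Gaussian with proxies $\bar\sigma_k^2$ and $\bar\tau_k^2$. Their main result [1, Theorem III.1] states that

$$
P_{\rm exit}(T,x_0)\le \exp\Big(-\frac{(y-\alpha^{-T}\eta)^2}{2V_T}\Big)+\sum_{k=0}^T\exp\Big(-\frac{\eta^2}{2\bar\tau_k^2}\Big) \tag{1}
$$

for $0<\eta<\alpha^Ty$, where $y=h(x_0)$ and $V_T=\sum_{k=1}^T\alpha^{-2k}\bar\sigma_k^2$.

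The threshold $\eta$ charges for each source of risk separately, even when an exit needs both. Moreover, (1) does not use the variance-dependent margin in the SEA-SCBF constraint. Two questions follow. What is the best bound under these assumptions? How much riskier than a Gaussian system can a system satisfying them be?

### B. Related Work

*1) Exit Probability Bounds:* With full state information, finite-time bounds have been derived from Ville's inequality [3], [4] and Freedman's inequality [5]. The work [6] replaces the bounded increments of [5] by a tail condition, and [7] combines maximal inequalities with union bounds to construct probabilistic tubes. These bounds do not involve estimation errors. For linear systems with a Kalman filter and an upper-bounded CBF, [8] adds a bound for the estimate to a separate failure probability for the estimator, as (1) does. Dynamic programming for partially observed safety [9] treats a specified model. Here only the constraint and the proxies are specified.

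*2) Martingales and Gaussian Comparison:* Exponential supermartingales and their mixtures are standard tools for boundary crossing [10], [11]. Pinelis [12] compares martingales with bounded differences to a Gaussian variable. Sub-Gaussian vectors are dominated in convex order by scaled Gaussian vectors [13], but the sharp scale is $\sqrt{\pi/2}$ already in dimension one [14]. Such a scaling changes the exponent of a small probability. Our comparison keeps both the variances and the boundary unchanged.

Several ingredients below are borrowed. The discounted innovation martingale is that of [1]. The extremal construction extends Fréchet's observation that Boole's inequality is sharp [15]. The comparison uses the method of mixtures [10], the last-exit decomposition of potential theory [16], and a monotonicity argument for Gaussian maxima from [17].

### C. Contributions

Our results hold under the assumptions of [1], with $\bar\sigma_1>0$ and $\bar\tau_1,\dots,\bar\tau_T>0$. They can also use a known lower bound on the margin in the constraint (Definition III.1).

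- We identify the worst-case exit probability over systems with Borel dynamics exactly, through a scalar recursion (Theorem III.1). The recursion also covers gains that depend continuously on the estimate, such as those used in the experiments of [1].
- We bound the exit probability by $C\,GL/\log L$, for every horizon and every profile of proxies (Theorem IV.1). With zero or deterministic margins, a linear Gaussian system in the class has exit probability $G$. The order $L/\log L$ is attained along a sequence of problems with growing horizon (Theorem IV.2).
- We give a closed-form bound that is strictly smaller than (1) and can double its exponent (Theorem V.1).

### D. Organization

Section II collects the tools. Section III determines the worst case, and Section IV proves the Gaussian comparison and its sharpness. Section V gives the closed-form bound and applies the results to linear systems. Section VI concludes.

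## II. Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$, $z_+=\max\{z,0\}$, and
$$R(z)=\exp(-z_+^2/2).$$
The letter $C$ denotes absolute constants that may change from line to line.

### A. Probability

**Definition II.1** (Sub-Gaussian). A real random variable $X$ *has proxy* $\sigma^2$ if $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. Conditional proxies are defined with conditional expectations.

By Jensen's inequality, any conditional expectation of $X$ has the same proxy. If $X$ is centered with proxy $1$, then $\mathbb P\{X<-z\}\le R(z)$ by Chernoff's bound.

**Lemma II.1** (Ville's inequality; see [11]). *A nonnegative supermartingale $(S_k)$ satisfies $\mathbb P\{\max_{k\le T}S_k\ge c\}\le \mathbb E S_0/c$ for all $c>0$.*

**Lemma II.2** (Mills' ratio; see [18]). *For all $z\in\mathbb R$,*
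$$z\le \varphi(z)/\bar\Phi(z)\le 1+z_+. \tag{2}$$

**Lemma II.3** (Kearns–Saul [19], [20]). *The smallest proxy of a Bernoulli variable with mean $p\in(0,1)$ is*
$$\chi(p)=\frac{1-2p}{2\log((1-p)/p)},\qquad \chi(1/2)=1/4.$$

This gives the exact one-step tail.

**Lemma II.4.** *The supremum of $\mathbb P\{X<-z\}$ over centered $X$ with proxy $1$ is*
$$\psi(z)=\sup\{p\in(0,1): z_+^2\chi(p)<(1-p)^2\}.$$
*It is approached by laws with at most two atoms. Moreover, $\psi(z)\ge 1/(1+e^{z^2/2})$ for $z>0$.*

*Proof.* For $z<0$, take $X=0$. Let $z\ge0$, and suppose that $A=\{X<-z\}$ has probability $p>0$. Then $p<1$, and $\mathbb E[X\mid \mathbf 1_A]=-m(\mathbf 1_A-p)/(1-p)$ for some $m>z$. This variable has proxy $1$, so $m^2\chi(p)\le(1-p)^2$.

Conversely, if $z^2\chi(p)<(1-p)^2$, use the same two-point variable with $m=(1-p)/\sqrt{\chi(p)}$. Finally, $p=1/(1+e^{z^2/2})$ satisfies $z^2\chi(p)=1-2p<(1-p)^2$. ∎

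### B. Log-Concavity

**Lemma II.5** (Prékopa [21]). *If $f:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ is log-concave, then so is $x\mapsto\int f(x,w)\,dw$.*

In particular, the distribution function and the tail of a log-concave density are log-concave. Hence $\bar\Phi$, $R$ and $1-R$ are log-concave, the last two because $ze^{-z^2/2}\mathbf 1_{\{z>0\}}$ is a log-concave density.

## III. Worst-Case Exit Probability under State Estimation Uncertainty

We use the model of [1],
$$x_{k+1}=F(x_k,u_k,\varepsilon_k),\qquad z_k=H(x_k,\epsilon_k). \tag{3}$$
The state lies on a smooth manifold, $F$ and $H$ are Borel, and the noises are independent centered Gaussian vectors. The initial state is fixed and known. The input $u_k$ is measurable with respect to $\mathcal F_k=\sigma(x_0,u_{0:k-1},z_{0:k})$.

For $h\in C^2$, assume that $Y_k=h(x_k)$ is integrable, and put
$$\widetilde Y_k=\mathbb E[Y_k\mid\mathcal F_k],\qquad \delta_k=Y_k-\widetilde Y_k,\qquad \Delta_k=\widetilde Y_k-\mathbb E[Y_k\mid\mathcal F_{k-1}].$$
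The exit probability is $P_{\rm exit}(T,x_0)=\mathbb P\{\min_{0\le k\le T}Y_k<0\}$.

**Definition III.1** (Admissible loop). Fix $T\ge1$, $y>0$, $\alpha\in(0,1]$, margins $\rho_k\ge0$, and a continuous gain $\gamma:[0,\infty)\to[0,\infty)$. Fix also $\bar\sigma_k\ge0$ and $\bar\tau_k>0$ for $1\le k\le T$, with $\bar\sigma_1>0$. A system (3), together with a function $h$ and a controller, is *admissible* if $h(x_0)=y$ and the following hold.

1. For $1\le k\le T$, $\Delta_k$ has proxy $\bar\sigma_k^2$ given $\mathcal F_{k-1}$, and $\delta_k$ has proxy $\bar\tau_k^2$ given $\mathcal F_k$.
2. For $0\le k<T$, almost surely on $\{\widetilde Y_k\ge0\}$,
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\ge\alpha\widetilde Y_k+\rho_k+\gamma(\widetilde Y_k)\sqrt{\operatorname{Var}[Y_{k+1}\mid\mathcal F_k]}. \tag{4}$$

Let $P^*$ be the supremum of $P_{\rm exit}(T,x_0)$ over all admissible loops.

The SEA-SCBF constraint is (4) with $\rho_k=0$ and an arbitrary $\mathcal F_k$-measurable $\beta_k\ge0$ in place of $\gamma(\widetilde Y_k)$. Hence the case $\rho=0$, $\gamma=0$ gives exactly the hypotheses of [1, Theorem III.1]. Nonzero $\rho$ and $\gamma$ record additional knowledge about the margin. For example, the linear experiments of [1] use $\gamma(s)=\beta e^{-7s}$.

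We next describe what can happen in one step from the estimate $s$.

**Definition III.2** (Worst-case recursion). For $s\ge0$ and $k<T$, let $\mathcal D_k(s)$ be the set of laws of real pairs $(X,D)$ such that $X$ has proxy $\bar\sigma_{k+1}^2$, $D$ is centered with proxy $\bar\tau_{k+1}^2$ given $X$, and
$$\mathbb EX\ge\alpha s+\rho_k+\gamma(s)\sqrt{\operatorname{Var}X+\mathbb ED^2}. \tag{5}$$
Set $J_k(s)=1$ for $s<0$ and all $k$. For $s\ge0$, set $J_T(s)=0$ and
$$J_k(s)=\sup_{\mathcal D_k(s)}\mathcal V_k(X,D),\qquad 
\mathcal V_k(X,D)=\mathbb E\min\big\{1,\ \mathbb P\{X+D<0\mid X\}+J_{k+1}(X)\big\}. \tag{6}$$

The following lemma shows in particular that the integrand in (6) is measurable.

**Lemma III.1.** *Each $J_k$ is lower semicontinuous. The supremum in (6) can be restricted to finitely supported laws with $D=0$ on $\{X<0\}$.*

*Proof.* The function $J_T$ is lower semicontinuous. Assume that $J_{k+1}$ is. Suppose that $(X_n,D_n)\to(X,D)$ almost surely, and that $\sigma(X_n)$ increases to $\sigma(X)$ up to null sets. Put $A=\{X+D<0\}$ and $A_n=\{X_n+D_n<0\}$. Then $\mathbb P(A\setminus A_n)\to0$, and
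$$\mathcal V_k(X_n,D_n)\ge\mathbb E\min\{1,\mathbb P(A\mid X_n)+J_{k+1}(X_n)\}-\mathbb P(A\setminus A_n).$$
Martingale convergence and Fatou's lemma give
$$\liminf_n\mathcal V_k(X_n,D_n)\ge\mathcal V_k(X,D). \tag{7}$$

Fix a law in $\mathcal D_k(s)$. Partition $\mathbb R$ into the dyadic intervals of length $2^{-n}$ in $[-n,n)$ and two half-lines. Let $X_n$ be the conditional mean of $X$ given the cell of $X$. Let $D_n$ be the conditional mean of $D$ given the cells of both $X$ and $D$.

The variable $X_n$ lies in the cell of $X$, and so determines that cell. By Jensen's inequality, $(X_n,D_n)$ satisfies both proxy conditions and (5). By martingale convergence, (7) applies. Thus finitely supported laws suffice. Setting $D=0$ on $\{X<0\}$ preserves the constraints and the value, since the minimum in (6) equals $1$ there.

Finally, let $s_n\to s$ in $[0,\infty)$. Because $\gamma$ is continuous, there are constants $o_n\to0$ such that the law of $(X+o_n,D)$ lies in $\mathcal D_k(s_n)$. By (7), $\liminf J_k(s_n)\ge J_k(s)$. Since $J_k=1$ on $(-\infty,0)$, it is lower semicontinuous on $\mathbb R$. ∎

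We can now state the exact bound.

**Theorem III.1.** *For all data in Definition III.1,*
$$P^*=J_0(y).$$
*The supremum is approached by systems on $\mathbb R^3$ with Borel dynamics and linear $h$.*

*Proof.* *Upper bound.* Let $\Pi_k=\mathbb P\{Y_j<0\text{ for some }k<j\le T\mid\mathcal F_k\}$. We show by backward induction that $\Pi_k\le J_k(\widetilde Y_k)$. This holds for $k=T$. If it holds for $k+1$, then
$$\Pi_k\le\mathbb E\Big[\min\big\{1,\mathbb P\{Y_{k+1}<0\mid\mathcal F_{k+1}\}+J_{k+1}(\widetilde Y_{k+1})\big\}\,\Big|\,\mathcal F_k\Big].$$
By Jensen's inequality, the right-hand side does not decrease when $\mathcal F_{k+1}$ is replaced by $\mathcal F_k\vee\sigma(\widetilde Y_{k+1})$. It then equals $\mathcal V_k$ evaluated at the conditional law of $(\widetilde Y_{k+1},\delta_{k+1})$ given $\mathcal F_k$.

On $\{\widetilde Y_k\ge0\}$, this law belongs almost surely to $\mathcal D_k(\widetilde Y_k)$. Indeed, (4) gives (5), and the proxy conditions follow from the tower property, applied for rational $\lambda$. On $\{\widetilde Y_k<0\}$ we have $J_k(\widetilde Y_k)=1$. This completes the induction, and $P_{\rm exit}=\mathbb E\,\Pi_0\le J_0(y)$.

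*A tree for the estimate.* Fix $N\ge1$. We build a finite tree of depth $T$. Each node $v$ carries an estimate $s_v$ and a centered error law $\mu_v$. The root has estimate $y$ and zero error. Let $v$ have depth $k<T$.

- If $s_v\ge0$, choose a law as in Lemma III.1 with value at least $J_k(s_v)-1/N$. Create one child $v'$ for each atom $s_{v'}$ of $X$. Let $\pi_{v'}$ be its probability, and let $\mu_{v'}$ be the conditional law of $D$.
- If $s_v<0$, create one child with the same estimate, $\pi_{v'}=1$, and zero error.

Define, from the leaves upward,
$$q_v=\mu_v\big((-\infty,-s_v)\big),\qquad n_v=\sum_{v'\text{ child of }v}\pi_{v'}\omega_{v'},\qquad \omega_v=\min\{1,q_v+n_v\}.$$
Note that $q_v=1$ if $s_v<0$. Backward induction gives $\omega_v\ge\min\{1,q_v+J_k(s_v)\}-(T-k)/N$ at depth $k$. Thus $\omega_{\rm root}\ge J_0(y)-T/N$.

*Coupling the errors.* We use a hidden variable $U\in[0,1)$ that is uniform given the current node $v$. Set $Y=s_v+Q_v(U)$, where $Q_v(r)=\inf\{d:\mu_v((-\infty,d])>r\}$. Then $Y-s_v$ has law $\mu_v$, and $U<q_v$ implies $Y<0$.

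To move from a node that is not a leaf, put $U'=(U-q_v)\bmod1$, which is again uniform. Cut $[0,1)$ into consecutive half-open intervals. First place one interval $I_{v'}$ of length $\pi_{v'}\omega_{v'}$ for each child. Then place one interval $I'_{v'}$ of length $\pi_{v'}(1-\omega_{v'})$ for each child.

If $U'\in I_{v'}\cup I'_{v'}$, move to $v'$. Obtain the new hidden variable from $U'$ by the increasing affine maps of $I_{v'}$ onto $[0,\omega_{v'})$ and of $I'_{v'}$ onto $[\omega_{v'},1)$. Both maps have slope $1/\pi_{v'}$. Hence $v'$ has probability $\pi_{v'}$, and the new hidden variable is uniform given $v'$. At the root, use $U'=\Phi(\varepsilon_0)$ with $\varepsilon_0$ standard normal.

Label the nodes by distinct integers. The rules above define a system (3) with state $(v,U,Y)\in\mathbb R^3$, initial state $(\text{root},0,y)$, observation $v$, and $h(v,U,Y)=Y$. Take zero input, and extend $F$ by a constant at all other points. A node determines its ancestors, so $\mathcal F_k=\sigma(v_k)$ and $\widetilde Y_k=s_{v_k}$. The loop is therefore admissible.

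Suppose that $U<\omega_v$ at a node other than the root. Either $U<q_v$, and the state is unsafe, or $U'=U-q_v<n_v$. In the second case, $v$ is not a leaf and the next hidden variable is below $\omega_{v'}$. Iterating, an exit occurs by time $T$. After the first step, the event $U<\omega_v$ has probability $n_{\rm root}=\omega_{\rm root}$. Hence $P^*\ge J_0(y)-T/N$ for every $N$. ∎

When $\gamma=0$, the estimation error can be optimized explicitly.

**Corollary III.1.** *If $\gamma=0$, then for $s\ge0$,*
$$J_k(s)=\sup_\Delta\ \mathbb E\min\{1,\ \psi(X/\bar\tau_{k+1})+J_{k+1}(X)\},\qquad X=\alpha s+\rho_k+\Delta, \tag{8}$$
*where $\Delta$ ranges over finitely supported centered variables with proxy $\bar\sigma_{k+1}^2$.*

*Proof.* Restrict to finite support by Lemma III.1, and apply Lemma II.4 at each atom of $X$. If $J_{k+1}$ is nonincreasing, then so is the integrand, and equality in (5) is optimal. Then $J_k$ is nonincreasing too, so the claim follows by backward induction. ∎

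Theorem III.1 shows that no smaller bound follows from the assumptions. Whatever the dimension of the state, the worst case depends on the past only through the scalar $\widetilde Y_k$. Each step of (8) is still an optimization over probability laws. The next section estimates its value without any such optimization.

## IV. Comparison with a Linear Gaussian System

For $1\le k\le T$, put
$$b_k=y+\sum_{i=1}^k\alpha^{-i}\rho_{i-1},\qquad V_k=\sum_{i=1}^k\alpha^{-2i}\bar\sigma_i^2,\qquad t_k=\alpha^{-k}\bar\tau_k,$$
and let $V_0=0$. Let $(W_k)_{k\ge0}$ be a centered Gaussian random walk with $\operatorname{Var}W_k=V_k$. Let $Z_1,\dots,Z_T$ be independent standard normal variables, independent of $W$. Define
$$G=\mathbb P\{W_k+t_kZ_k>b_k\text{ for some }1\le k\le T\},\qquad L=4+\log(T/G). \tag{9}$$

The number $G$ is the exit probability of the planar system
$$x^{(1)}_{k+1}=\alpha x^{(1)}_k+u_k+\varepsilon_k^{(1)},\qquad x^{(2)}_{k+1}=\varepsilon^{(2)}_k,\qquad z_k=x^{(1)}_k, \tag{10}$$
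with $h=x^{(1)}+x^{(2)}$, $x_0=(y,0)$, $u_k=\rho_k$, and $\varepsilon_k\sim\mathcal N(0,\operatorname{diag}(\bar\sigma_{k+1}^2,\bar\tau_{k+1}^2))$. Indeed, $(\alpha^{-k}Y_k)_{k\ge1}$ has the law of $(b_k-W_k-t_kZ_k)_{k\ge1}$. This loop is admissible when $\gamma=0$.

Throughout this section, $a=\sqrt{2L}$. Thus $a\ge\sqrt8>e$ and $Te^{-a^2/2}\le G$.

### A. A Certificate Built from Last Exits

For an admissible loop, let $M_k=-\sum_{i=1}^k\alpha^{-i}\Delta_i$. As in [1], the proxy condition shows that
$$\exp(\lambda M_k-\lambda^2V_k/2)\ \text{ is a supermartingale for every }\lambda\in\mathbb R. \tag{11}$$

**Lemma IV.1.** *The events $E_k=\{M_k+\alpha^{-k}(-\delta_k)_+>b_k\}$ satisfy*
$$P_{\rm exit}(T,x_0)\le\mathbb P\Big(\bigcup_{k=1}^TE_k\Big),\qquad \mathbb P(E_k\mid\mathcal F_k)\le R\Big(\frac{b_k-M_k}{t_k}\Big).$$

*Proof.* On the exit event, let $k\ge1$ be the first time at which $\min\{Y_k,\widetilde Y_k\}<0$. The constraint (4) applies at all earlier times. Summing it with weights $\alpha^{-i}$ gives $\alpha^{-k}\widetilde Y_k\ge b_k-M_k$. Since $\min\{Y_k,\widetilde Y_k\}=\widetilde Y_k-(-\delta_k)_+$, the event $E_k$ occurs. The second inequality is trivial if $M_k\ge b_k$, and is Chernoff's bound otherwise. ∎

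We will move the boundary slightly. For $\theta\in\mathbb R$, let $G(\theta)$ be the probability in (9) with $b_k$ replaced by $b_k-\theta\sqrt{V_k}$. It is nondecreasing in $\theta$.

**Lemma IV.2.** *For $0\le\theta\le1$, we have $G(\theta)\le(1+e^{(a+2)\theta})\,G$.*

*Proof.* Put $\xi_k=(W_k+t_kZ_k)/\sqrt{V_k+t_k^2}$ and $\ell_k=b_k/\sqrt{V_k+t_k^2}$. Then $G(\theta)\le\mathbb P(\bigcup_k\{\xi_k>\ell_k-\theta\})$. The indices with $\ell_k>a+1$ contribute at most $Te^{-a^2/2}\le G$.

Let $I$ be the set of the other indices, which we may assume is nonempty. For $k\in I$, let $O_k$ be the event that $k$ is the unique maximizer of $\xi_j-\ell_j$ over $I$. Ties have probability zero.

Write $\xi_j=\varrho_{jk}\xi_k+\xi_j'$, where $\varrho_{jk}\le1$ and $(\xi'_j)_j$ is independent of $\xi_k$. The event $O_k$ says that $(1-\varrho_{jk})\xi_k>\xi'_j-\ell_j+\ell_k$ for all $j\in I\setminus\{k\}$. Hence $\mathbb P(O_k\mid\xi_k=s)$ is nondecreasing in $s$, and so is $\mathbb P(O_k\mid\xi_k>s)$. It follows that
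$$\mathbb P(O_k,\ \xi_k>\ell_k-\theta)\le\frac{\bar\Phi(\ell_k-\theta)}{\bar\Phi(\ell_k)}\,\mathbb P(O_k,\ \xi_k>\ell_k).$$
Integrating (2) shows that the ratio is at most $e^{(a+2)\theta}$. The probabilities on the right sum to at most $G$. ∎

Next, define
$$\zeta_k^\theta(w)=\frac{b_k-\theta\sqrt{V_k}-w}{t_k},\qquad g_k^\theta=\bar\Phi\circ\zeta_k^\theta,\qquad p_k^\theta=R\circ\zeta_k^\theta.$$
For a sequence $r=(r_1,\dots,r_T)$ of Borel functions from $\mathbb R$ to $[0,1]$, let
$$S_k[r](w)=\mathbb E\prod_{j=k+1}^T\big(1-r_j(w+W_j-W_k)\big).$$
This is the probability of no failure after time $k$ when $r_j$ is the failure probability at time $j$. It is nonincreasing in $r$.

The identity $1-\prod_j(1-r_j)=\sum_jr_j\prod_{i>j}(1-r_i)$ and the independence of increments give the last-exit decomposition
$$1-S_k[r](w)=\sum_{j>k}\mathbb E\,(r_jS_j[r])(w+W_j-W_k). \tag{12}$$
Since $G(\theta)=1-S_0[g^\theta](0)$, we obtain
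$$r_k\le g^\theta_k\text{ for all }k\quad\Longrightarrow\quad\sum_{k=1}^T\mathbb E\,(r_kS_k[r])(W_k)\le G(\theta). \tag{13}$$
Also, $R$ is nonincreasing and $V_j\ge V_k$ for $j>k$. Therefore
$$S_k[p^{\theta-u}](w')\ge S_k[p^\theta](w)\qquad\text{if }u\ge0\text{ and }w'\le w+u\sqrt{V_k}. \tag{14}$$

We average over $\theta$ with the probability density $\nu(\theta)=ae^{a\theta-1}\mathbf 1_{\{\theta\le1/a\}}$, and define
$$f_k(w)=\int p_k^\theta(w)\,S_k[p^\theta](w)\,\nu(\theta)\,d\theta,\qquad c_k=\sup_wf_k(w)\,e^{-w^2/(2V_k)}. \tag{15}$$
These quantities involve only the Gaussian walk, yet they certify every admissible loop.

**Lemma IV.3.** *Every admissible loop satisfies $P_{\rm exit}(T,x_0)\le4\sum_{k=1}^Tc_k$.*

*Proof.* Write the increments of $W$ as multiples of independent standard normal variables. Then $f_k(w)$ is an integral of a function that is jointly log-concave in $w$, $\theta$ and those variables. By Lemma II.5, $f_k$ is log-concave. Moreover, $0<f_k\le1$, since $S_k[p^\theta](w)\to1$ as $\theta\to-\infty$.

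The supremum in (15) is therefore attained, say at $w=\lambda_kV_k$. At that point, $\lambda_k$ is a supergradient of $\log f_k$. This gives
$$f_k(w)\le c_k\exp(\lambda_kw-\lambda_k^2V_k/2)\qquad\text{for all }w. \tag{16}$$
Let $A_k(w)=\sum_{j>k}c_j\exp(\lambda_jw-\lambda_j^2V_k/2)$. By (12) and (16),
$$\int\big(1-S_k[p^\theta](w)\big)\nu(\theta)\,d\theta=\sum_{j>k}\mathbb Ef_j(w+W_j-W_k)\le A_k(w).$$
The density $\nu$ gives mass more than $1/2$ to $\{\theta\ge0\}$, where $p_k^\theta\ge p_k^0$. Thus $A_k(w)\le1/4$ implies $f_k(w)\ge p_k^0(w)/4$. In all cases,
$$\min\{1,\ p_k^0+4A_k\}\le4(f_k+A_k). \tag{17}$$

We claim that $\mathbb P(\bigcup_{j>k}E_j\mid\mathcal F_k)\le4A_k(M_k)$. This is trivial for $k=T$. If it holds for some $k\ge1$, then Lemma IV.1, (17) and (16) give
$$\mathbb P\Big(\bigcup_{j\ge k}E_j\,\Big|\,\mathcal F_k\Big)\le4\sum_{j\ge k}c_j\exp(\lambda_jM_k-\lambda_j^2V_k/2).$$
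Conditioning on $\mathcal F_{k-1}$ and using (11) proves the claim for $k-1$. The case $k=0$ proves the lemma. ∎

### B. The Comparison Theorem

It remains to compare the suprema $c_k$ with the Gaussian integrals in (13).

**Theorem IV.1.** *There is an absolute constant $C$ such that, for all data in Definition III.1,*
$$P^*\le C\,G\,\frac{L}{\log L}. \tag{18}$$
*If $t_k\le\sqrt{V_k}/(2L)$ for all $1\le k\le T$, then $P^*\le C\,G\sqrt L$. If $\gamma=0$, then also $P^*\ge G$.*

*Proof.* The lower bound comes from (10). For the upper bounds, we estimate $\sum_kc_k$ and apply Lemma IV.3.

Let $\kappa>0$ satisfy $\kappa+1/a\le1$, and put $d_k=\kappa\sqrt{V_k}/t_k$. Suppose that $K\ge1$ and Borel sets $B_k$ satisfy
$$R(z)\le e^{-a^2/2}+K\,\bar\Phi(z-d_k)\qquad\text{for }z\notin B_k. \tag{19}$$
They will be chosen in Step 2. Split $f_k=f_k'+f_k''$, where $f_k''(w)$ is the part of the integral (15) on which $\zeta_k^\theta(w)\in B_k$. Define $c_k'$ and $c_k''$ from $f_k'$ and $f_k''$ as in (15). Then $c_k\le c_k'+c_k''$.

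*Step 1: the part outside $B_k$.* For fixed $\theta\le1/a$, let $r_k=\min\{p_k^\theta,g_k^{\theta+\kappa}\}$. By (19), $p_k^\theta\le e^{-a^2/2}+Kr_k$ wherever $\zeta_k^\theta\notin B_k$. Also, $S_k[p^\theta]\le S_k[r]\le1$. Applying (13), integrating over $\theta$, and using Lemma IV.2 gives
$$\sum_k\mathbb Ef_k'(W_k)\le G+K\,G(\kappa+1/a)\le CKe^{a\kappa}G. \tag{20}$$

For $u\ge0$, the substitution $(w,\theta)\mapsto(w+u\sqrt{V_k},\theta-u)$ leaves $\zeta_k^\theta(w)$ unchanged. By (14), it does not decrease the survival factor. Moreover, $\nu(\theta-u)\ge e^{-au}\nu(\theta)$. Hence
$$f_k'(w+u\sqrt{V_k})\ge e^{-au}f'_k(w).$$
Write $w=s\sqrt{V_k}$. If $s\le a$, then $\varphi(s+u)\ge e^{-2}\varphi(s)$ for $0\le u\le1/a$, and so
$$\mathbb Ef_k'(W_k)\ge\int_0^{1/a}f_k'(w+u\sqrt{V_k})\,\varphi(s+u)\,du\ge\frac{f_k'(w)\varphi(s)}{e^3a}.$$
If $s>a$, then $f_k'(w)e^{-s^2/2}\le e^{-a^2/2}$. Thus $c_k'\le e^{-a^2/2}+Ca\,\mathbb Ef_k'(W_k)$, and (20) yields
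$$\sum_kc_k'\le CaKe^{a\kappa}G. \tag{21}$$

*Step 2: the choice of parameters.* If $t_k\le\sqrt{V_k}/a^2$ for all $k$, take $\kappa=1/a$. Then $d_k\ge a$, so (19) holds with $K=2$ and $B_k=\emptyset$. Now (21) proves the bound $CG\sqrt L$.

In general, take
$$\kappa=\frac{\log a}{2a},\qquad K=6\log a,\qquad B_k=\{z:\ \log a<z\le a,\ \ zd_k<\log a\}.$$
We check (19) in three cases.

- If $z>a$, then $R(z)\le e^{-a^2/2}$.
- If $z\le\log a$, then $R(z)\le\sqrt{2\pi}(1+z_+)\bar\Phi(z)\le K\bar\Phi(z-d_k)$. The first inequality uses (2) for $z\ge0$, and $\bar\Phi(z)\ge1/2$ for $z<0$.
- Otherwise, $d=(\log a)/z$ satisfies $0<d\le\min\{1,d_k\}$. By (2),
$$\bar\Phi(z-d_k)\ge\frac{\varphi(z-d)}{1+a}\ge\frac{a\,\varphi(z)}{\sqrt e\,(1+a)}\ge\frac{R(z)}6.$$

Thus (21) gives $\sum_kc_k'\le Ca^{3/2}(\log a)\,G$.

*Step 3: the part inside $B_k$.* Fix $\theta\le1/a$, and now let $r_j=\min\{g_j^\theta,p_j^{\theta-\kappa}\}$ for all $j$. Suppose that $w=s\sqrt{V_k}$ satisfies $z:=\zeta_k^\theta(w)\in B_k$. Then $d_k<1<z$.

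For $|u|\le1$, put $w'=w+u\kappa\sqrt{V_k}$ and $z'=\zeta_k^\theta(w')=z-ud_k$. We have $0<z'\le a+1$ and $z'd_k\le1+\log a$. Therefore
$$g_k^\theta(w')\ge\frac{\varphi(z')}{a+2},\qquad p_k^{\theta-\kappa}(w')=e^{-(z'+d_k)^2/2}\ge\frac{e^{-z'^2/2}}{e^{3/2}a}.$$
It follows that $r_k(w')\ge e^{-z'^2/2}/(5a)$. By (14), we also have $S_k[r](w')\ge S_k[p^{\theta-\kappa}](w')\ge S_k[p^\theta](w)$. Integrating over these $w'$ gives
$$
\begin{aligned}
\mathbb E\,(r_kS_k[r])(W_k)&\ge\frac{\kappa\,S_k[p^\theta](w)}{5a\sqrt{2\pi}}\int_{-1}^1e^{-(z-ud_k)^2/2-(s+u\kappa)^2/2}\,du\\
&\ge\frac{2\kappa}{5ea\sqrt{2\pi}}\ S_k[p^\theta](w)\,p_k^\theta(w)\,e^{-s^2/2}.
\end{aligned}
$$
The last step uses $d_k^2+\kappa^2\le2$, and $\int_{-1}^1e^{cu}\,du\ge2$ for every real $c$.

The left-hand side does not depend on $w$. We integrate over $\theta$, take the supremum over $w$, and sum over $k$. By (13) and Lemma IV.2,
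$$\sum_kc_k''\le C\,\frac a\kappa\,G(1/a)\le C\,\frac{a^2}{\log a}\,G.$$
Since $a^{3/2}\log a\le Ca^2/\log a$ and $a^2=2L$, this proves (18). ∎

Theorem IV.1 allows nonlinear dynamics, non-Gaussian innovations, and any dependence between estimation errors that is consistent with Definition III.1. Together they increase the risk over that of (10) by at most a logarithmic factor. The value $G=1-S_0[g^0](0)$ is obtained offline from $T$ one-dimensional Gaussian convolutions. The constant $C$ from our proof is large, so a numerical certificate should use Lemma IV.3 or Theorem V.1, whose constants are explicit.

### C. Sharpness

**Theorem IV.2.** *There is $c>0$ and a sequence of data with $\alpha=1$, $\rho=0$, $\gamma=0$ and $T,L\to\infty$, along which*
$$P^*\ge c\,G\,\frac L{\log L}.$$
*There is also a sequence with $\alpha=1$, $\rho=0$, $\gamma=0$, $T=1$, $t_1\le\sqrt{V_1}/(2L)$ and $L\to\infty$, along which $P^*\ge c\,G\sqrt L$.*

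*Proof.* For large $r$, let $\lambda=\varphi(r)/\bar\Phi(r)$, which lies in $[r,r+1]$ by (2). Put
$$m=\lambda\Big(1-\frac1{\log r}\Big),\qquad y=m+r,\qquad T=\lceil e^{r^2/2}\rceil+1.$$
Take $\bar\sigma_1=1$, $\bar\sigma_k=0$ for $k\ge2$, and $\bar\tau_k=1$ for all $k$.

The recursion (8) gives $\min\{1,\psi+J_1\}=\min\{1,T\psi\}$. By Lemma II.4, this function equals $1$ on $(-\infty,r]$. Theorem III.1 and Lemma II.4 then yield
$$P^*=J_0(y)\ge\psi(m)\ge\tfrac12e^{-m^2/2}.$$

For the Gaussian system, $G\le\mathbb E\min\{1,T\bar\Phi(y-W_1)\}$. Log-concavity gives $\bar\Phi(r-u)\le\bar\Phi(r)e^{\lambda u}$ and $\varphi(m+u)\le\varphi(m)e^{-mu}$ for all real $u$. By (2), $T\bar\Phi(r)\le1/r$ for large $r$. Hence
$$
\begin{aligned}
G&\le\varphi(m)\int_{\mathbb R}\min\{1,e^{\lambda u}/r\}\,e^{-mu}\,du\\
&=\varphi(m)\,r^{-m/\lambda}\Big(\frac1m+\frac1{\lambda-m}\Big)\le2e\,\varphi(m)\,\frac{\log r}{r^2}.
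\end{aligned}
$$
Thus $P^*/G\ge r^2/(C\log r)$. Since $G\ge\bar\Phi(y/\sqrt2)$ and $y\le2r+1$, we have $r^2/2\le L\le Cr^2$. This proves the first claim.

For the second, take $T=1$, $\bar\sigma_1=1$ and $\bar\tau_1=y^{-3}$, and let $y\to\infty$. Then $G=\bar\Phi(y/\sqrt{1+y^{-6}})\sim\varphi(y)/y$ and $L\sim y^2/2$. The condition on $t_1$ therefore holds for large $y$. By (8), $P^*\ge\psi(y)\ge\frac12e^{-y^2/2}$. ∎

Estimation errors therefore change the order of the largest possible ratio $P^*/G$, from $\sqrt L$ when they are negligible to $L/\log L$ in general.

## V. A Closed-Form Bound and Linear Systems

### A. Closed-Form Bound

Lemma IV.1 also leads to an elementary replacement for (1).

**Theorem V.1.** *For all data in Definition III.1 and every $m\in(0,\infty]$,*
$$P^*\le\exp\Big(-\frac{m^2}{2V_T}\Big)+\sum_{k=1}^T\exp\Big(-\frac{m_k^2}{2V_k}-\frac{(b_k-m_k)^2}{2t_k^2}\Big), \tag{22}$$
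*where $m_k=\min\{m,\ b_kV_k/(V_k+t_k^2)\}$. For $m=y-\alpha^{-T}\eta$ with $0<\eta<\alpha^Ty$, the right-hand side is strictly smaller than that of (1). For $m=\infty$, the bound reads*
$$P^*\le\sum_{k=1}^T\exp\Big(-\frac{b_k^2}{2(V_k+t_k^2)}\Big). \tag{23}$$

*Proof.* For finite $m$, Lemma II.1 and (11) with $\lambda=m/V_T$ give $\mathbb P\{\max_kM_k>m\}\le e^{-m^2/(2V_T)}$. It remains to bound $\mathbb P(E_k,\,M_k\le m)$.

The function $\ell(w)=\log p_k^0(w)$ is concave. Its derivative at $m_k$ is $(b_k-m_k)/t_k^2$. This is at least $\lambda:=m_k/V_k$, with equality if $m_k<m$. In either case, $\ell(w)\le\ell(m_k)+\lambda(w-m_k)$ for all $w\le m$. By Lemma IV.1 and (11),
$$\mathbb P(E_k,\,M_k\le m)\le\exp\big(\ell(m_k)-\lambda m_k+\lambda^2V_k/2\big).$$
This is the $k$th summand in (22).

For $m=y-\alpha^{-T}\eta$, the first terms of (22) and (1) agree. Moreover, $m_k>0$ and $(b_k-m_k)/t_k\ge\alpha^{k-T}\eta/\bar\tau_k\ge\eta/\bar\tau_k$. So each summand is strictly smaller than its counterpart. Setting $m=\infty$ gives (23). ∎

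The gain can be exponential even without a margin. Let $\alpha=1$, $\rho=0$, and $\bar\tau_k^2=V_T$. Since $\min\{\eta,y-\eta\}\le y/2$, the bound (1) is at least $e^{-y^2/(8V_T)}$ for every $\eta$. The bound (23) is at most $Te^{-y^2/(4V_T)}$.

### B. Linear System with Affine CBF

For a linear Gaussian system with affine $h$, the Kalman filter gives deterministic conditional variances $\bar\sigma_k^2$ and $\bar\tau_k^2$, which serve as proxies [1, Section IV-A]. Then $\operatorname{Var}[Y_{k+1}\mid\mathcal F_k]=\bar\sigma_{k+1}^2+\bar\tau_{k+1}^2$. Under our positivity assumptions, an SEA-SCBF loop with $\beta_k\ge\beta\ge0$ is therefore admissible with
$$\gamma=0,\qquad\rho_k=\beta\sqrt{\bar\sigma_{k+1}^2+\bar\tau_{k+1}^2}.$$
In this way the gain $\beta$ enters (18) and (22), whereas it does not appear in (1).

To see the effect of a margin, take $y=1$, $\alpha=0.9$, $\bar\sigma_k=0.06$, $\bar\tau_k=0.1$, $\rho_k=0.1$ and $T=240$. This margin corresponds to $\beta\approx0.86$. In (1) one must take $\eta<0.9^{240}$, so the bound exceeds $1$. On the other hand, $\alpha^kb_k=1$ and $\alpha^{2k}(V_k+t_k^2)<0.029$ for all $k$. Hence (23) gives $P^*\le240\,e^{-1/0.058}<10^{-5}$.

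## VI. Conclusion

Under the barrier constraint and the conditional sub-Gaussian assumptions of [1], the worst-case exit probability over Borel systems is the value of a scalar recursion. It exceeds the exit probability of one planar linear Gaussian system by a factor of at most $CL/\log L$, and this order is attained. The extremal systems we construct need not have continuous dynamics, so quantitative smoothness assumptions may allow smaller bounds. We have not determined the best constant $C$ or the cost of evaluating the exact recursion.

## References

[1] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] C. Santoyo, M. Dutreix, and S. Coogan, "A barrier function approach to finite-time stochastic system verification and control," *Automatica*, vol. 125, 2021.

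[4] R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, "Robust safety under stochastic uncertainty with discrete-time control barrier functions," arXiv:2302.07469, 2023.

[5] R. K. Cosner, P. Culbertson, and A. D. Ames, "Bounding stochastic safety: Leveraging Freedman's inequality with discrete-time control barrier functions," arXiv:2403.05745, 2024.

[6] A. U. Kaypak, P. Krishnamurthy, and F. Khorrami, "A control barrier function-constrained model predictive control framework for safe reinforcement learning," arXiv:2604.06463, 2026.

[7] Z. Liu, S. Jafarpour, and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[8] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[9] K. Lesser and M. Oishi, "Approximate safety verification and control of partially observable stochastic hybrid systems," arXiv:1410.8054, 2014.

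[10] H. Robbins and D. Siegmund, "Boundary crossing probabilities for the Wiener process and sample sums," *Ann. Math. Statist.*, vol. 41, 1970.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surv.*, vol. 17, 2020.

[12] I. Pinelis, "On normal domination of (super)martingales," *Electron. J. Probab.*, vol. 11, 2006.

[13] A. Song and M. Talagrand, "A very short proof of the subgaussian convex-order comparison theorem," arXiv:2610.07876, 2026.

[14] Y. Zhang, "Sharp one-dimensional sub-Gaussian comparison in convex order," arXiv:2604.26819, 2026.

[15] M. Fréchet, "Généralisations du théorème des probabilités totales," *Fund. Math.*, vol. 25, 1935.

[16] K. L. Chung, "Probabilistic approach in potential theory to the equilibrium problem," *Ann. Inst. Fourier*, vol. 23, 1973.

[17] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Related Fields*, vol. 162, 2015.

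[18] Z. W. Birnbaum, "An inequality for Mill's ratio," *Ann. Math. Statist.*, vol. 13, 1942.

[19] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. Uncertainty in Artificial Intelligence*, 1998.

[20] D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, vol. 18, 2013.

[21] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
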